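# Identifying Nonlinear Latent Capability Hierarchies from Three Matched Model Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Component Analysis infers which latent capabilities of a language model build on which others by comparing base-model families. Its guarantee needs linear mechanisms, linear benchmarks, independent sources, and as many families as capabilities. We show that all four requirements can be dropped when the families are *matched*, meaning that they receive the same post-training recipes and hence share their source variables.

We allow any number of scalar capabilities, smooth structural equations that are monotone in their sources, arbitrarily dependent sources, and an unknown locally bi-Lipschitz embedding into benchmark space. For three generic families that are sufficiently close, the true ancestral order is the unique minimal one consistent with the population data, and the capabilities are determined locally up to mixing with their ancestors. Among candidate models with prescribed derivative bounds, the true graph is also the unique sparsest fit, once the families are close enough relative to those bounds. For smooth mixing, the result on ancestral order extends to generic distant families with nested, bounded score ranges. Two families do not suffice in general. For close families with independent sources and analytic mixing, the effect of intervening on each source is identified as well.

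## 1 Introduction

Post-training a language model for one skill often changes its other skills, and the influence need not run both ways. Jin, Syrgkanis, Kakade & Zhang (2025) describe this *capability transfer* by a causal graph over latent capabilities. Their Hierarchical Component Analysis (HCA) applies independent component analysis within each base-model family and aligns the results across families. They close by asking for causal tools that reach beyond the families this model fits.

Two obstacles stand in the way.

- (i) The model is rigid. Benchmarks saturate, transfer can depend on the level already reached, and one training recipe pushes on several capabilities at once. These effects break linear mixing, linear mechanisms and source independence, respectively.
- (ii) Families are scarce. The guarantee for HCA needs $d$ families for $d$ capabilities, and known nonlinear theories of general environments also need a number that grows with $d$ (Zhang et al., 2024; Ng et al., 2025).

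Language models offer an unusual resource against both obstacles: the same recipe can be run on different base models. Jin et al. use such matched runs to check their fitted hierarchy. In this paper, we use matching to identify it. We address two questions:

- (i) how many matched families determine a nonlinear, confounded hierarchy, and
- (ii) when do they also determine direct edges and transfer effects?

For generic, sufficiently close families, the answer to the first question is three, whatever the value of $d$ (Theorem 1 and Proposition 2). Three also suffice for generic distant families with nested, bounded ranges and smooth mixing (Theorem 3). For the second question, close families determine the direct edges despite arbitrary confounding, within any class of candidates with uniformly bounded derivatives (Theorem 2). With independent sources and analytic mixing, no such bounds are needed and transfer effects are identified (Theorem 4).

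We know of no earlier result that identifies a nonparametric latent hierarchy under unstructured nonlinear mixing from a bounded number of mechanism settings. Appendix A discusses related work, and Appendix B contains the proofs.

### 1.1 Notation

Let $\mathcal G$ be a directed acyclic graph (DAG) on $[d]$. We write $P_i$ for node $i$ together with its parents, and $\mathrm{an}(i)$ for $i$ together with its ancestors. A set is *ancestral* if it contains the ancestors of its elements. The surrounding set of $l$ is $\mathrm{sur}(l)=\bigcap_{i:\,l\in P_i}P_i$.

Let $\mathcal B$ be the space of $d\times d$ matrices whose $i$-th row is supported on $P_i$. It generates the algebra $\mathcal A$ of matrices whose $i$-th row is supported on $\mathrm{an}(i)$. The $\mathcal A$-invariant subspaces are exactly the coordinate subspaces $\mathbb R^{[d]\setminus A}$ with $A$ ancestral.

Smooth means $C^\infty$, $D$ denotes the Jacobian, and $\|\cdot\|$ is the operator norm. Vector fields act on functions by differentiation. Primes mark the objects of a second model.

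## 2 From linear hierarchies to a matched nonlinear model

**Definition 1.** A *mechanism* for $\mathcal G$ is a smooth map $\Psi=(\psi_1,\dots,\psi_d):\mathbb R^d\to\mathbb R^d$ such that $\psi_i$ depends only on $z_{P_i}$, and $z_i\mapsto\psi_i(z)$ is onto $\mathbb R$ with positive derivative.

A mechanism is a diffeomorphism. Solving $\epsilon=\Psi(z)$ node by node gives structural equations $z_i=f_i(z_{\mathrm{pa}(i)},\epsilon_i)$.

A *model* consists of a DAG, mechanisms $\Psi_1,\dots,\Psi_K$, a source law $\nu$, and an injective mixing map $g:\mathbb R^d\to\mathbb R^n$ such that $g$ and $g^{-1}$ are locally Lipschitz. A recipe $\epsilon\sim\nu$ produces the benchmark vectors

$$x^{(k)}=g\big(\Psi_k^{-1}(\epsilon)\big),\qquad k\in[K].\tag{1}$$

We observe their joint law. The true $\nu$ is concentrated on a product $E$ of open intervals and has full support there. Nothing else is assumed about it, so the capabilities may be arbitrarily confounded. Put $U_k=\Psi_k^{-1}(E)$, $U=U_1$, and $S_k=\Psi_1^{-1}\circ\Psi_k$.

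**Definition 2.** A *candidate* is a model with the same $d$ and the same joint law of scores, such that $g'(\mathbb R^d)$ contains every $g(U_k)$. Its graph, mechanisms and source law are otherwise unrestricted. Its capabilities are $h(z)$, where $h=g'^{-1}\circ g$. The candidate is *smooth* or *analytic* if $h$ is so on $U$. This holds when $g$ and $g'$ are both smooth, or both analytic, embeddings.

For a candidate, $\Psi'_k(g'^{-1}(x^{(k)}))$ is almost surely the same for all $k$. By continuity, $e:=\Psi'_k\circ h\circ\Psi_k^{-1}$ is one map on $E$, independent of $k$. Equivalently,

$$\Psi'_k\circ h=\Psi'_1\circ h\circ S_k\quad\text{on }U_k.\tag{2}$$

Our proofs use matching only through (2). The same identity can come from unpaired leaderboard entries that carry a tag, such as the type of training data.

**Proposition 1.** *Suppose that, given tag $t\in\{0,\dots,L\}$, the sources have a positive density $p_t$ on $E$ that is common to all families, and that $(p_t/p_0)_t$ is injective on $E$. Consider a second model whose tag-conditional source laws are also common to all families, and which satisfies the image condition of Definition 2. If it reproduces the law of each $x^{(k)}$ given each tag, then (2) holds.*

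For example, $d$ exponential tilts of $p_0$ in linearly independent directions suffice.

Matching two families can leave the hierarchy completely undetermined.

**Proposition 2.** *Let $K=2$, and suppose that $\psi_{1,r}-\psi_{2,r}$ has no zero for some root $r$. Then there is a smooth candidate whose graph has no edges.*

> **FINDING 1: TWO FAMILIES ARE NOT ENOUGH**
>
> If one family always exceeds the other on some root capability, their matched scores can be explained by confounding alone.

## 3 Hierarchies as Invariant Subspace Fields

### 3.1 Description of the argument

The data determine the maps $g\circ S_k\circ g^{-1}$, which convert the scores of a recipe in one family into its scores in another. We use them in three steps.

1. **Turn a candidate into invariant objects.** An ancestral set of the candidate singles out, at each point, the directions that leave those capabilities unchanged. Each $S_k$ preserves this field of subspaces.
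2. **Compose family switches.** Three families give two maps, $S_2$ and $S_3$, which generically do not commute. Their compositions supply many comparisons for which no further data are needed.
3. **Show that only true ancestral sets survive.** Suitable compositions magnify a tiny neighborhood, on which the field is almost constant. Other compositions then force its value to be $\mathcal A$-invariant.

### 3.2 Theoretical foundation

**Definition 3.** A candidate *respects the hierarchy* on an open set $V\subseteq U$ if, after relabeling its nodes, $\mathrm{an}(i)\subseteq\mathrm{an}'(i)$ for all $i$ and $Dh\in\mathcal A'$ almost everywhere on $V$.

If such a candidate has no more ancestor pairs than $\mathcal G$, then it has the same ancestral order, and $h_i$ is locally a function of $z_{\mathrm{an}(i)}$ on $V$. This is the nonlinear form of the triangular ambiguity in HCA. Some minimality convention is unavoidable, because unused edges can always be added.

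We model *related families* by

$$\Psi_1=\Psi,\qquad \Psi_k=\Psi+\tau\Phi_k\quad(k=2,3).\tag{3}$$

Each component $\phi_{k,i}$ is a smooth function of $z_{P_i}$ with $\partial_i\phi_{k,i}/\partial_i\psi_i$ bounded, so the $\Psi_k$ are mechanisms for small $\tau>0$. Every structural equation may differ between every pair of families.

We have $S_k=\mathrm{id}+\tau Y_k+O(\tau^2)$, where $Y_k=(D\Psi)^{-1}\Phi_k$. The $i$-th component of $Y_k$ depends only on $z_{\mathrm{an}(i)}$. The same therefore holds throughout the Lie algebra $\mathfrak L$ generated by $Y_2$ and $Y_3$. Define the open set

$$U^\circ=\Big\{z\in U:\ \{(Y(z),DY(z)):Y\in\mathfrak L\}=\mathbb R^d\times\mathcal A\Big\}.$$

Call a point *generic* if the Taylor coefficients at that point of all the $\psi_i,\phi_{2,i},\phi_{3,i}$, as functions of $z_{P_i}$, are algebraically independent over $\mathbb Q$.

**Assumption 1.** Generic points are dense in $U$.

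This holds almost surely under any prior for which, at each rational point, every finite collection of these coefficients has a joint density. For instance, start from any functions as in (3) with $\inf\partial_i\psi_i>0$. Add to each an independent series $\sum_m a_m\xi_m\cos(\omega_m\cdot z_{P_i}+b_m)$. Here $(\omega_m,b_m)$ enumerates the rational vectors, the $\xi_m$ are independent and uniform on $[-1,1]$, and the $a_m>0$ are small and decrease rapidly.

| | Guarantee for HCA | Theorem 1 |
|---|---|---|
| Mechanisms | Linear | Smooth and generic |
| Mixing | Linear and injective | Locally bi-Lipschitz embedding |
| Sources | Independent and non-Gaussian | Arbitrarily dependent |
| Families | At least $d$ | Three, sufficiently close |
| Recipes | Unmatched | Matched, or tagged as in Proposition 1 |

*Table 1: The assumptions behind the two guarantees.*

## 4 Identification Results

### 4.1 The hierarchy from three related families

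**Theorem 1.** *Consider the families (3). Let $V$ be a nonempty connected open set whose closure is a compact subset of $U^\circ$. There is $\tau_0>0$ such that, for $0<\tau<\tau_0$, every candidate respects the hierarchy on $V$. Under Assumption 1, $U^\circ$ is dense in $U$.*

The threshold depends only on $\Psi,\Phi_2,\Phi_3,E$ and $V$. The conclusion is exact at each fixed $\tau$ and needs no uniform bound on the candidates. For analytic candidates it extends from $V$ to all of $U$ by the identity theorem.

> **FINDING 2: THREE FAMILIES IN EVERY DIMENSION**
>
> Three generic, sufficiently close, matched families determine the minimal ancestral order, even under arbitrary confounding.

### 4.2 Direct edges under confounding

The ancestral order does not say whether transfer is direct or mediated. Dependent sources make this question delicate, since a candidate may try to absorb an edge into its source law.

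Fix an open ball $V$ with closure in $U^\circ$, and numbers $M=(M_0,M_1,\dots)$. Call a candidate *$M$-regular* if $h$ and $\Psi'_1\circ h$ are smooth on $V$, their inverse Jacobians are bounded there by $M_0$, and their derivatives of each order $r\ge1$ are bounded there by $M_r$. The true model is $M$-regular for a suitable $M$ that does not depend on $\tau$.

**Theorem 2.** *Consider the families (3) under Assumption 1. For every $M$ and $\eta>0$ there is $\tau_1>0$ such that, for $0<\tau<\tau_1$, every $M$-regular candidate can be relabeled so that:*

*(a) every edge of $\mathcal G$ is an edge of $\mathcal G'$;*

*(b) if $\mathcal G'=\mathcal G$, then $|\partial_jh_l|\le\eta$ on $V$ whenever $j\notin\mathrm{sur}(l)$.*

Thus $\mathcal G$ is the unique sparsest graph in any such class that contains the truth. Part (b) approaches the surrounded-node ambiguity, which Jin & Syrgkanis (2024) showed to be unavoidable already for linear models with independent sources.

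### 4.3 Distant families

Closeness can be replaced by the requirement that one family's range contain the ranges of the others. Only the affine parts of the mechanisms then need to be generic.

**Theorem 3.** *Let $E$ be bounded and let $\Psi_1$ be any mechanism. For $k=2,3$, put*

$$\Psi_k(z)=\Theta_k(z)+B_kz+c_k,$$

*where $\Theta_k$ is any smooth map with $D\Theta_k\in\mathcal B$. For almost every $(B_2,c_2)\in\mathcal B\times\mathbb R^d$, and then for almost every $(B_3,c_3)$, the following holds. If $\Psi_2,\Psi_3$ are mechanisms with $\Psi_k^{-1}(\overline E)\subset U$, then every smooth candidate respects the hierarchy on all of $U$.*

If the $D\Theta_k$ are bounded, the hypotheses hold on a nonempty open set of parameters, with $B_k$ near a large multiple of $I$. In particular, the theorem covers affine structural equations under unknown smooth mixing.

### 4.4 Transfer effects

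For $x\in g(U_k)$ and $q\in(0,1)$, let $R_{k,i,q}(x)$ be the score vector obtained in family $k$ by resetting the source $\epsilon_i$ behind $x$ to its $q$-quantile while keeping the other sources. This records how a push on capability $i$ reaches every benchmark.

**Theorem 4.** *Suppose that $\nu$ and $\nu'$ are product measures.*

*(a) Let the candidate be analytic in the setting of Theorem 1, or smooth in the setting of Theorem 3. After relabeling, each $e_i$ is a strictly monotone function of $\epsilon_i$ alone. For each $i$, the two models have the same responses $R_{k,i,q}$, up to replacing $q$ by $1-q$.*

*(b) In the first setting, under Assumption 1, $\mathcal G'$ also contains $\mathcal G$. If they are equal, then $\partial_jh_l=0$ on $U$ whenever $j\notin\mathrm{sur}(l)$.*

> **FINDING 3: FROM HIERARCHY TO TRANSFER**
>
> With independent sources and analytic mixing, three generic close families also determine the family-specific, nonlinear effect of intervening on each source.

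## 5 Scope, limitations, and conclusion

Under the conditions above, the information that identifies a hierarchy lies in how family switches compose. It does not depend on linearity or independence.

**For post-training evaluation.** At the population level, running a broad common set of recipes on three base models can replace collecting many base models. Recording recipe metadata on leaderboards can serve the same purpose through Proposition 1.

**Limits.** We give no finite-sample guarantees, and the thresholds $\tau_0,\tau_1$ are not explicit. The mixing map must be injective, noiseless and shared. A recipe, or a tag, must induce the same sources, or source law, in each family. For non-analytic candidates, Theorem 1 controls the capabilities only on $V$. We have not proved that the derivative bounds in Theorem 2 can be removed when sources are dependent.

## A Related Work

**General environments.** The linear guarantees of Jin & Syrgkanis (2024), Jin et al. (2025) and Chen et al. (2026) use independent sources and at least $d$ environments. Under nonlinear mixing, Zhang et al. (2024) recover the moral graph, and Ng et al. (2025) recover the DAG for additive or heteroscedastic noise. These works use unpaired data. Montagna & Locatello (2026) need only two auxiliary environments, but observe the causal variables directly.

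**Paired observations.** The closest results are those of Brehmer et al. (2022) and Cao et al. (2026). With independent sources, the former use a paired perfect intervention on each node, and the latter reduce the count to $\lceil\log_2(d+1)\rceil$, which is optimal in their setting. Perfect interventions let them identify each variable individually, which is finer than our conclusion. Our families modify all mechanisms at once and keep the sources, so their lower bound does not apply.

**Borrowed ideas.**

- Identity (2) is a conjugacy relation of the kind studied by Ahuja et al. (2022).
- Transport between groups with a common source law follows Athey & Imbens (2006). Iterating such transports appears in Torgovitsky (2015) and D'Haultfœuille & Février (2015).
- Proposition 1 adapts the conditional distribution matching of Shrestha & Fu (2024).
- Mahadevan (2026) uses Lie brackets as a causal diagnostic for observed variables.
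- Lemma 4 uses the classical method of magnifying density points (see Shub & Sullivan, 1985). Keeping the magnification nearly conformal through a covering condition on derivatives follows Fakhari et al. (2021).
- Lemma 5 uses a standard filtration argument (Björk, 1979), and the non-resonance argument for Theorem 3 goes back to Sternberg (1957).

## B Details of the Theoretical Guarantees

### B.1 Reduction to invariant fields

A *word* is a finite composition of $S_2^{\pm1}$ and $S_3^{\pm1}$, restricted to the points of $U$ whose successive images stay in $U$. Its Jacobian lies in $\mathcal A$. An *invariant field* is a measurable map $\Pi$ from $U$ to a Grassmannian of $\mathbb R^d$ such that $\Pi(s(z))=Ds(z)\Pi(z)$ almost everywhere, for every word $s$.

Since $h$ is locally bi-Lipschitz, Rademacher's theorem shows that $Dh$ exists and is invertible almost everywhere.

**Lemma 1.** *For each $\mathcal G'$-ancestral set $A'$, the field $\Pi_{A'}=(Dh)^{-1}\mathbb R^{[d]\setminus A'}$ is invariant. If each of these fields equals a constant $\mathcal A$-invariant subspace almost everywhere on a nonempty open set $V$, then the candidate respects the hierarchy on $V$.*

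*Proof.* Every $D\Psi'_k$ maps $\mathbb R^{[d]\setminus A'}$ onto itself. Differentiating (2) therefore gives invariance.

On $V$, write $\Pi_{A'}=\mathbb R^{[d]\setminus\sigma(A')}$, where $\sigma(A')$ is $\mathcal G$-ancestral. The map $\sigma$ preserves cardinalities and unions. Let $\pi(i)$ be the single element of

$$\sigma(\mathrm{an}'(i))\setminus\sigma(\mathrm{an}'(i)\setminus\{i\}).$$

If $i\in A'$ has no child in $A'$, then $\sigma(A')=\sigma(A'\setminus\{i\})\cup\{\pi(i)\}$. By induction, $\sigma(A')=\pi(A')$ for all ancestral $A'$. Taking $A'=[d]$ shows that $\pi$ is a bijection, and we relabel so that it is the identity.

Each $\mathrm{an}'(i)$ is then $\mathcal G$-ancestral, so it contains $\mathrm{an}(i)$. Moreover, $Dh$ preserves every $\mathbb R^{[d]\setminus\mathrm{an}'(i)}$, which gives $Dh\in\mathcal A'$. ∎

### B.2 Proof of Theorem 1

**Lemma 2.** *Every generic point of $U$ lies in $U^\circ$.*

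*Proof.* The value and Jacobian of an iterated bracket are rational functions, over $\mathbb Q$, of finitely many Taylor coefficients. Their denominators are products of the $\partial_i\psi_i$. A nonzero rational function over $\mathbb Q$ cannot vanish at algebraically independent arguments. Applying this to a determinant, it suffices to find one choice of coefficients for which the spanning condition holds.

At the origin, take $\Psi=\mathrm{id}$ and

$$Y_2=\sum_i3^iz_i\partial_i,\qquad Y_3=\sum_i\Big(1+z_i^2+\sum_{j\in\mathrm{pa}(i)}z_j\Big)\partial_i.$$

The fields $\partial_i$, $z_i^2\partial_i$ and $z_j\partial_i$ are eigenvectors of $[Y_2,\cdot\,]$ with eigenvalues $-3^i$, $3^i$ and $3^j-3^i$. These are all distinct, by uniqueness of balanced ternary expansions. Hence $\mathfrak L$ contains each monomial of $Y_3$.

It also contains $[\partial_i,z_i^2\partial_i]=2z_i\partial_i$. Along directed paths, $[z_j\partial_i,z_i\partial_l]=z_j\partial_l$ supplies every ancestor pair. The values and Jacobians of these fields span $\mathbb R^d\times\mathcal A$. ∎

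Let $H$ be the connected group of matrices in $\mathcal A$ with positive diagonal. It is open in $\mathcal A$.

**Lemma 3.** *Let $z,z'$ lie in an open ball $O\subseteq U^\circ$, and let $L\in H$. There is a local diffeomorphism $F$ with $F(z)=z'$ and $DF(z)=L$ that is a limit of words as $\tau\to0$. The convergence is in $C^2$ on a fixed neighborhood of $z$, and the inverse words converge in $C^2$ on a fixed neighborhood of $z'$.*

*Proof.* Lift each $Y\in\mathfrak L$ to the field $(y,J)\mapsto(Y(y),DY(y)J)$ on $O\times H$. The lifted flow transports a point together with a Jacobian, and lifting preserves brackets. By the definition of $U^\circ$, the iterated brackets of the lifts of $Y_2,Y_3$ span every tangent space.

The Chow–Rashevskii theorem (Chow, 1939) states that, under this condition, any two points of a connected manifold are joined by finitely many forward or backward integral curves of the given fields. Join $(z,I)$ to $(z',L)$, and let $F$ be the corresponding composition of flows.

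The map $S_k$ is smooth in $(\tau,z)$ and equals $\mathrm{id}+\tau Y_k+O(\tau^2)$. Convergence of Euler's method, applied also to the first two variational equations, shows that $S_k^{\lfloor t/\tau\rfloor}$ tends in $C^2$ to the time-$t$ flow of $Y_k$ near any compact trajectory in $O$. Compose these approximations, and do the same for the reversed flows. ∎

Lemma 3 gives only approximate control at a fixed $\tau$. The next lemma turns it into an exact statement.

**Lemma 4.** *Each $o\in U^\circ$ is the center of a closed ball $C$ such that, for all sufficiently small $\tau$, every invariant field equals a constant $\mathcal A$-invariant subspace almost everywhere on $C$.*

*Proof.* Choose $C$ inside an open ball contained in $U^\circ$. Put $\mathcal N_t=\{J\in\mathcal A:\|J-I\|\le t\}$, and pick a basis $(L_\alpha)$ of $\mathcal A$ from $H$. Choose $\delta\in(0,1/10]$ so small that any matrices

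$$\tilde J^{-1}LJ,\qquad J,\tilde J\in\mathcal N_{3\delta},\quad L\in\mathcal A,\quad\|L-L_\alpha\|<\delta,\tag{4}$$

one for each $\alpha$, still span $\mathcal A$.

*Step 1: two supplies of words.* For $(z,J)\in C\times\mathcal N_\delta$, Lemma 3 gives $F$ with $F(z)=o$ and $\frac12DF(z)J=I$. The pair $(o,I)$ is interior to $C\times\mathcal N_\delta$. So the words approximating $F$ send a whole neighborhood of $(z,J)$ into this set. By compactness, finitely many maps $F$ suffice. Hence there are $\rho_0,\kappa>0$ such that, for all small $\tau$:

**(E)** For every $(z,J)\in C\times\mathcal N_\delta$, some word $s$ satisfies $s(z)\in C$ and $\frac12Ds(z)J\in\mathcal N_\delta$. Its inverse is defined on $\mathrm{Ball}(s(z),\rho_0)$ and has a $\kappa$-Lipschitz Jacobian there.

Now fix $\rho\in(0,\rho_0]$ with $\exp(12\kappa\rho)\le1+\delta$. Lemma 3 and compactness also give, for all small $\tau$:

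**(T)** For all $z,z'\in C$ and every $\alpha$, some word $s$ satisfies $|s(z)-z'|<\rho$ and $\|Ds(z)-L_\alpha\|<\delta$.

Fix such a $\tau$ and an invariant field $\Pi$.

*Step 2: magnification.* By the Lebesgue density theorem, $\Pi$ is approximately continuous at almost every $z\in C$. Fix such a point. Starting from $(z_0,J_0)=(z,I)$, use (E) to choose words $s_m$ with

$$z_{m+1}=s_m(z_m)\in C,\qquad J_{m+1}=\tfrac12Ds_m(z_m)J_m\in\mathcal N_\delta.$$

Let $t_m=s_m^{-1}$. The matrix $Dt_m(z_{m+1})=\frac12J_mJ_{m+1}^{-1}$ has norm at most $11/18$, and $\kappa\rho<1/100$. So $t_m$ is a $3/4$-contraction on $\mathrm{Ball}(z_{m+1},\rho)$. Consequently $W_m=t_0\circ\dots\circ t_{m-1}$ is defined on $\mathrm{Ball}(z_m,\rho)$.

For $y$ in this ball, put $y_m=y$ and $y_l=t_l(y_{l+1})$. Then

$$\big\|2J_l^{-1}Dt_l(y_{l+1})J_{l+1}-I\big\|\le3\kappa|y_{l+1}-z_{l+1}|\le3\kappa\rho\,(3/4)^{m-l-1}.$$

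These bounds sum to at most $12\kappa\rho$. Multiplying the matrices over $l=0,\dots,m-1$ gives $2^mDW_m(y)J_m\in\mathcal N_\delta$, and hence

$$\big(2^mDW_m(y)\big)^{-1}\in\mathcal N_{3\delta}.\tag{5}$$

Thus the injective map $W_m$ takes values in $\mathrm{Ball}(z,2^{1-m}\rho)$ and has Jacobian determinant at least $2^{-(m+1)d}$. Approximate continuity at $z$ implies that, for each $\eta>0$, the volume of

$$\{y\in\mathrm{Ball}(z_m,\rho):\mathrm{dist}(\Pi(W_my),\Pi(z))>\eta\}$$

tends to zero. Invariance and (5) give $\Pi(y)\in\{J\,\Pi(W_my):J\in\mathcal N_{3\delta}\}$ almost everywhere. Let $z_*\in C$ be a limit point of $(z_m)$. Since $\mathcal N_{3\delta}$ is a compact set of invertible matrices, we obtain

$$\Pi(y)\in\{J\,\Pi(z):J\in\mathcal N_{3\delta}\}\quad\text{for almost every }y\in\mathrm{Ball}(z_*,\rho).\tag{6}$$

*Step 3: exact invariance.* Apply (T) from $z_*$ to itself. For a positive-volume set of $y$ near $z_*$, both $y$ and $s(y)$ satisfy (6), the invariance identity holds, and $\|Ds(y)-L_\alpha\|<\delta$. So, for each $\alpha$, a matrix of the form (4) maps $\Pi(z)$ onto itself.

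These matrices span $\mathcal A$, so $\Pi(z)$ is $\mathcal A$-invariant. Then (6) says that $\Pi=\Pi(z)$ almost everywhere on $\mathrm{Ball}(z_*,\rho)$.

Let $\tilde z\in C$ be another point of approximate continuity. By (T), some word carries an open part of $\mathrm{Ball}(z_*,\rho)$ into $\mathrm{Ball}(\tilde z_*,\rho)$. Its Jacobian lies in $\mathcal A$, so $\Pi(\tilde z)=\Pi(z)$. ∎

To prove Theorem 1, cover $\overline V$ by the interiors of finitely many balls from Lemma 4. Choose $\tau_0$ below their thresholds, and small enough that $V\subseteq U_2\cap U_3$ for $\tau<\tau_0$. Since $V$ is connected, each invariant field has a single $\mathcal A$-invariant value almost everywhere on $V$. Lemma 1 gives the first assertion, and Lemma 2 gives the second. ∎

### B.3 Proof of Theorem 2

We first show that the differential equations forced by a missing edge have no solution.

**Lemma 5.** *Number the nodes in a topological order. Fix $i$ and a generic point $o$. Let $u$ be a smooth function and $X$ a smooth vector field near $o$. Suppose that $u,X_1,\dots,X_i$ depend only on $z_1,\dots,z_i$, that $\partial_iX_l=0$ for $l<i$, and that $\partial_iu(o)\ne0$. If*

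$$Xu=XY_2u=XY_3u=0\quad\text{near }o,\tag{7}$$

*then $X_l(o)=0$ for all $l\in P_i$.*

*Proof.* Only the first $i$ coordinates enter (7). Discard the others, translate $o$ to $0$, and replace all functions by their Taylor series in $\mathbb R[[z_1,\dots,z_i]]$.

*Step 1: linearization.* Let $a$ be any series in $z_{P_i}$. In characteristic zero, a derivation can be prescribed freely on a transcendence basis, and it extends to algebraic extensions. By genericity there is therefore a derivation $\delta$ of the field $\mathbb R$ which, acting on coefficients, sends $\phi_{3,i}$ to $a$ and kills all the other series $\psi_l,\phi_{k,l}$. It acts on series as a derivation that commutes with each $\partial_l$.

From $D\Psi\,Y_k=\Phi_k$ we get $\delta Y_2=0$ and $\delta Y_3=(a/\partial_i\psi_i)\partial_i$. Put $w=\delta u$ and $v_l=\delta X_l$. Also put $c=\partial_iu/\partial_i\psi_i$ and $b_k=\partial_i(Y_ku)/\partial_iu$.

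Apply $\delta$ to (7), and use the first resulting equation to eliminate $v_i$ from the other two. With

$$\mathcal L_k(w,v)=(XY_k-b_kX)w+\sum_{l<i}\big(\partial_l(Y_ku)-b_k\partial_lu\big)v_l,$$

the result is

$$\partial_iv_l=0\ \ (l<i),\qquad\mathcal L_2(w,v)=0,\qquad\mathcal L_3(w,v)=-X(ca).\tag{8}$$

So the linear system (8), whose operators do not depend on $a$, is solvable for every $a$.

*Step 2: a compatibility condition.* Let $\mathscr D$ be the ring of differential operators with power series coefficients, and let $\mathscr D_n$ consist of those of order at most $n$. Let $\mathscr M$ be the left $\mathscr D$-module with generators $\mathbf w,\mathbf v_1,\dots,\mathbf v_{i-1}$ and relations $\partial_i\mathbf v_l=0$ and $\mathcal L_2(\mathbf w,\mathbf v)=0$. Filter it by

$$\mathscr M_n=\mathscr D_n\mathbf w+\sum_l\mathscr D_n\mathbf v_l.$$

Consider the third-order operator $Q=\partial_i\circ X\circ Y_2$. The relations give $Q\mathbf w\in\mathscr M_2$ and $Q\mathbf v_l=[\partial_i,XY_2]\mathbf v_l\in\mathscr M_2$. Since $[Q,\mathscr D_n]\subseteq\mathscr D_{n+2}$, it follows that $Q\mathscr M_n\subseteq\mathscr M_{n+2}$. For $\mu=\mathcal L_3(\mathbf w,\mathbf v)\in\mathscr M_2$, we obtain $Q^N\mu\in\mathscr M_{2N+2}$.

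The graded ring of $\mathscr D$ is $\mathbb R[[z]][\xi_1,\dots,\xi_i]$, which is Noetherian. Give $\mathscr D\mu$ the induced filtration. Its graded module is a submodule of the finitely generated graded module of $\mathscr M$, so it is generated by the classes of finitely many elements $Z_\beta\mu$.

Let $n_0$ bound the orders of the operators $Z_\beta$. Subtracting leading terms and inducting on $n$ gives

$$\mathscr M_n\cap\mathscr D\mu\subseteq\mathscr D_{n+n_0}\,\mu.$$

Fix $N>n_0+2$. Then $Q^N\mu=Z\mu$ for an operator $Z$ of order less than $3N$. Every solution of (8) defines a $\mathscr D$-linear map from $\mathscr M$ to power series that sends $\mu$ to $-X(ca)$. Hence

$$(Q^N-Z)X(ca)=0\quad\text{for every series }a\text{ in }z_{P_i}.$$

*Step 3: evaluation.* Take $a=(\ell\cdot z)^{3N+1}$, with $\ell$ supported on $P_i$. Only derivatives of $a$ of order $3N+1$ contribute to the constant term, so

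$$(3N+1)!\;c(0)\;\ell_i^N\,\big(\ell\cdot Y_2(0)\big)^N\big(\ell\cdot X(0)\big)^{N+1}=0.$$

Here $c(0)\neq0$, and the $i$-th component of $Y_2(0)$ is nonzero by genericity. Since this is a polynomial identity in $\ell$, the linear form $\ell\cdot X(0)$ must vanish identically. ∎

Suppose Theorem 2 fails along $M$-regular candidates with $\tau_m\to0$. Relabel each one as in Theorem 1, and pass to a subsequence with a common graph $\mathcal G'$. Number the nodes in a topological order of $\mathcal G'$, which is then also one for $\mathcal G$.

The maps $h^m$ and $u^m=\Psi'_1\circ h^m$ have lower-triangular Jacobians on $V$. After subtracting constants, the Arzelà–Ascoli theorem gives a subsequence along which they converge uniformly with all derivatives. The limits $h,u$ have invertible lower-triangular Jacobians. We claim that on $V$,

$$\big((Dh)^{-1}\big)_{lj}=0\quad\text{whenever }l\in P_i\text{ and }j\notin P'_i.\tag{9}$$

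For $j>i$ this follows from triangularity. For $j<i$, let $X^m$ be the $j$-th column of $(Dh^m)^{-1}$, with limit $X$. The field $X^m$ annihilates $\psi'_{k,i}\circ h^m$, which equals $u^m_i\circ S_k$ by (2). Therefore, on each compact subset of $V$ and for large $m$,

$$X^mu_i^m=0,\qquad X^m\,\frac{u_i^m\circ S_k-u_i^m}{\tau_m}=0\quad(k=2,3).$$

The difference quotient converges to $Y_ku_i$ locally in $C^1$. So $X$ and $u_i$ satisfy (7), and triangularity gives the other hypotheses of Lemma 5. That lemma proves (9) at generic points, and continuity extends it to $V$.

The diagonal entries of $(Dh)^{-1}$ are nonzero, so (9) forces $P_i\subseteq P'_i$. If $\mathcal G'=\mathcal G$, then (9) says that $(Dh)^{-1}$, and hence $Dh$, preserves each $\mathbb R^{[d]\setminus P_i}$. Thus $\partial_jh_l=0$ for $j\notin\mathrm{sur}(l)$. By uniform convergence, (a) and (b) hold for large $m$, a contradiction. ∎

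### B.4 Proof of Theorem 3

The map $T=\Psi_2^{-1}\circ\Psi_1$ sends the compact set $\overline U$ into $U$. We show that it preserves only finitely many smooth fields, and that the third family eliminates the spurious ones.

*Step 1: fixed points are non-resonant.* A point $p$ is fixed exactly when $c_2=\Psi_1(p)-\Theta_2(p)-B_2p$. The eigenvalues of $DT(p)$ are then

$$\lambda_i=\frac{\partial_i\psi_{1,i}(p)}{\partial_i\Theta_{2,i}(p)+(B_2)_{ii}}.$$

Call $(p,B_2)$ resonant if these numbers are positive and $\prod_i\lambda_i^{n_i}=1$ for some nonzero $n\in\mathbb Z^d$. For each $p$, the resonant $B_2$ form a null set. So the resonant pairs form a null set, by Fubini's theorem.

The smooth map $(p,B_2)\mapsto(c_2,B_2)$ acts between spaces of equal dimension, and therefore sends null sets to null sets. For almost every $(B_2,c_2)$, no fixed point is resonant. In particular, the eigenvalues at each fixed point are distinct and differ from $1$, so $\overline U$ contains finitely many fixed points.

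*Step 2: almost every orbit tends to a sink.* Conjugate $T$ by $\Psi_1$ and order the nodes topologically. The resulting map sends the box $\overline E$ into $E$. Its $i$-th component depends on the first $i$ coordinates and strictly increases in the $i$-th. By the intermediate value theorem, a fixed point of the first $i$ components extends to a full fixed point. So there are finitely many of these as well.

Suppose the first $i-1$ coordinates of an orbit converge. Its $i$-th coordinate obeys $t_{m+1}=f_m(t_m)$, where the increasing maps $f_m$ converge uniformly to a map $f$ with finitely many fixed points. If $\liminf t_m<\limsup t_m$, choose $b$ strictly between them with $f(b)\ne b$. If $f(b)>b$, then for large $m$ the inequality $t_m\ge b$ implies $t_{m+1}>b$, a contradiction. The case $f(b)<b$ is symmetric. By induction, every orbit converges to a fixed point.

Now let $\lambda_i>1$ at $p$. Two orbits that agree in their first $i-1$ coordinates and differ in the $i$-th cannot both tend to $p$, because that difference would eventually grow. By Fubini's theorem, $p$ attracts a null set. Hence almost every point tends to a *sink*, meaning a fixed point with all $\lambda_i<1$.

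*Step 3: there are finitely many smooth $T$-invariant fields.* Let $\Pi,\tilde\Pi$ be two such fields that agree at a sink $p$. Choose affine coordinates with $p=0$ and $DT(0)=\Lambda=\mathrm{diag}(\lambda)$. Since the eigenvalues are distinct, $\Pi(0)=\mathbb R^I$ for some $I\subseteq[d]$.

Near $0$, write the two fields as graphs of linear maps $\mathbb R^I\to\mathbb R^{I^c}$. Suppose their difference has a lowest nonzero homogeneous Taylor term $q$. Subtracting the two invariance equations gives

$$q(\Lambda z)=\Lambda_{I^c}\,q(z)\,\Lambda_I^{-1}.$$

A monomial $z^\alpha$ in entry $(l,j)$ of $q$ then satisfies $\lambda^\alpha\lambda_j/\lambda_l=1$. Since $l\neq j$, this is a resonance. So the two fields agree to infinite order at $p$.

If $z$ is attracted to $p$, then $|T^mz-p|=O(\theta^m)$ for some $\theta<1$. The matrices $(DT)^{-1}$ act on the Grassmannian with a uniform Lipschitz constant $\kappa$. For every $N$,

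$$\mathrm{dist}(\Pi(z),\tilde\Pi(z))\le\kappa^m\,\mathrm{dist}(\Pi(T^mz),\tilde\Pi(T^mz))=O(\kappa^m\theta^{Nm}).$$

Taking $N$ large gives $\Pi(z)=\tilde\Pi(z)$. By Step 2 and continuity, a smooth $T$-invariant field is determined by its values at the sinks. Each value has at most $2^d$ possibilities.

*Step 4: the third family.* Fix a field $\Pi$ from this finite list, and suppose $\Pi(z_0)$ is not $\mathcal A$-invariant for some $z_0\in U$. Then $\Sigma=D\Psi_1(z_0)\Pi(z_0)$ is not $\mathcal A$-invariant either. If $S_3$ preserves $\Pi$, the point $z=S_3^{-1}(z_0)\in U$ satisfies

$$(D\Theta_3(z)+B_3)\,\Pi(z)\subseteq\Sigma,\qquad c_3=\Psi_1(z_0)-\Theta_3(z)-B_3z.$$

For fixed $z$, the first condition is affine in $B_3$. If it held for all $B_3\in\mathcal B$, we would have $\mathcal B\,\Pi(z)\subseteq\Sigma$. Since $I\in\mathcal B$, this would give $\Pi(z)=\Sigma$ and make $\Sigma$ invariant under $\mathcal B$, hence under $\mathcal A$.

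So the condition defines a null set of pairs $(z,B_3)$ and, as in Step 1, a null set of pairs $(c_3,B_3)$. Outside finitely many such null sets, every smooth invariant field takes $\mathcal A$-invariant values. There are finitely many such values and $U$ is connected, so the field is constant. Lemma 1 completes the proof. ∎

### B.5 Proof of Theorem 4

In both settings, after relabeling, $\mathcal A\subseteq\mathcal A'$ and $Dh\in\mathcal A'$ on all of $U$. Number the nodes in a topological order of $\mathcal G'$. Then $e=\Psi'_1\circ h\circ\Psi_1^{-1}$ has an invertible lower-triangular Jacobian on the box $E$, and it pushes $\nu$ to $\nu'$.

The first $i-1$ components of $e$ form an injective function of $\epsilon_{<i}$. Since $\nu'$ is a product, $e_i(\epsilon)$ is independent of $\epsilon_{<i}$. Since $\nu$ is a product, the map $e_i(\epsilon_{<i},\cdot)$ therefore pushes $\nu_i$ to $\nu'_i$ for $\nu$-almost every $\epsilon_{<i}$.

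These maps are continuous and strictly monotone, all in the same direction. Such a map is determined by matching quantiles, because $\nu_i$ has full support. By continuity, $e_i$ depends only on $\epsilon_i$. It sends the $q$-quantile of $\nu_i$ to the $q$- or $(1-q)$-quantile of $\nu'_i$. Together with $g'\circ\Psi_k'^{-1}\circ e=g\circ\Psi_k^{-1}$, this proves (a).

For (b), take $j<i$ with $j\notin P'_i$, and let $X$ be the $j$-th column of $(Dh)^{-1}$. On $V$ it annihilates $\psi'_{k,i}\circ h=e_i\circ\psi_{k,i}$ for $k=1,2,3$. The derivative of $e_i$ is nonzero, so $X$ annihilates $\psi_i$ and both functions $\phi_{k,i}=Y_k\psi_i$. Lemma 5 with $u=\psi_i$ gives (9) on $V$, and analyticity extends it to $U$. We conclude as in Appendix B.3. ∎

### B.6 Proofs of the propositions

*Proof of Proposition 1.* Put $e^{(k)}=\Psi'_k\circ h\circ\Psi_k^{-1}$. This map is continuous and injective, and it pushes the law with density $p_t$ to the second model's law $\nu'_t$. Let $r=(p_t/p_0)_t$ and $r'=(d\nu'_t/d\nu'_0)_t$. Injective maps preserve likelihood ratios, so $r'\circ e^{(k)}=r$ for all $k$ on a common Borel set $E_0$ of full measure.

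The set $e^{(1)}(E_0)$ has full $\nu'_0$-measure. So, for almost every $\epsilon\in E_0$, there is $\tilde\epsilon\in E_0$ with $e^{(k)}(\epsilon)=e^{(1)}(\tilde\epsilon)$. Then $r(\epsilon)=r(\tilde\epsilon)$, which gives $\epsilon=\tilde\epsilon$. By continuity, $e^{(k)}=e^{(1)}$ on $E$. ∎

*Proof of Proposition 2.* Use a topological order that starts at $r$. The first component of $S_2$ is an increasing diffeomorphism of $\mathbb R$ without fixed points, so it is smoothly conjugate to a unit translation. After changing that coordinate,

$$S_2(t,y)=(t+1,F_t(y)).$$

Each $F_t$ belongs to the set of mechanisms for the complete DAG on the remaining $d-1$ ordered nodes. This set is both convex and a group under composition.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes for $t\le1/3$ and equals $1$ for $t\ge2/3$. Define

$$G_t=(1-\chi(t))\,\mathrm{id}+\chi(t)F_{t-1}^{-1},\qquad -\tfrac13<t<\tfrac43.$$

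The identity $G_{t+1}\circ F_t=G_t$ holds for $|t|<1/3$, and it extends $G_t$ smoothly to all $t$. The diffeomorphism $h(t,y)=(t,G_t(y))$ satisfies $h\circ S_2=h+(1,0,\dots,0)$.

Regard $h$ as a function of the original coordinates. Set $g'=g\circ h^{-1}$, $\Psi'_1=\mathrm{id}$, $\Psi'_2=\mathrm{id}+(1,0,\dots,0)$, and $\epsilon'=h(\Psi_1^{-1}(\epsilon))$. This model has no edges and produces the same pair $(x^{(1)},x^{(2)})$ for every recipe. ∎
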